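\documentclass[preprint,times]{elsarticle}

\usepackage{amsmath,amsthm}

\newtheorem{theorem}{Theorem}

\newcommand{\Alg}{\mathcal{A}}
\newcommand{\BAlg}{\mathcal{B}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\cl}{\mathrm{cl}}

\title{A short proof that the work function algorithm can forget history}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Work Function Algorithm (WFA) bases each move on all earlier requests. Colussi showed how to avoid this. Take an on-line algorithm that is strictly $\alpha$-competitive from every state of a metrical task system of diameter at most $\Delta$. If it is restarted whenever the cost since the last restart reaches $2\alpha(\alpha+\varepsilon)\Delta/\varepsilon$, it remains strictly $(\alpha+\varepsilon)$-competitive.

We prove this theorem by summing one inequality over the phases. The proof needs no induction and uses a single off-line solution, which need not be optimal. It works with half the original threshold.

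The same inequality gives the $k$-server version on any metric space, with $\Delta$ replaced by $(k-1)D$, where $D$ bounds the distances among the points involved in the current phase. The stored history has constant length if $\Delta$ (or $D$) is bounded and each stored request costs at least a fixed $\delta>0$. With a larger threshold the proof also allows an additive constant, such as those in the usual guarantees for WFA.
\end{abstract}

\maketitle

\section*{Introduction}

An on-line algorithm must answer each input of a sequence $\rho=r_1,\dots,r_n$ without seeing the later ones. Following Sleator and Tarjan \cite{ST85}, its cost is measured against the off-line optimum $\Opt$. We call a deterministic algorithm \emph{strictly $\alpha$-competitive} if it pays at most $\alpha\,\Opt$ for every initial state and every input sequence.

In a Metrical Task System (MTS) \cite{BLS92} the states form a metric space $(S,d)$, and processing input $r$ in state $s$ costs $c(r,s)\in[0,\infty]$. A solution starting in $s_0$ chooses states $s_1,\dots,s_n$ and pays
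\[
 \sum_{j=1}^n \bigl[d(s_{j-1},s_j)+c(r_j,s_j)\bigr].
\]
By the triangle inequality, allowing extra moves between inputs does not lower the optimum.

The $k$-server problem \cite{MMS90} is the MTS whose states, or configurations, are multisets of $k$ points of a metric space. The distance between two configurations is the cost of a cheapest matching. A request is a point. It costs nothing in a configuration that contains it, and infinity in any other.

Up to an additive constant, the Work Function Algorithm (WFA) is $(2|S|-1)$-competitive on finite systems \cite[Chapter 9]{BE98} and $(2k-1)$-competitive for $k$ servers \cite{KP95}. Coester, Koutsoupias and Zbysi\'nski \cite{CKZ26} recently lowered the second ratio to $k$. For $k$ servers, however, the time spent on a request grows with the history, and keeping only a moving window of requests destroys competitiveness \cite{RM08}.

Colussi \cite{Col12} showed that the whole history can be dropped once enough has been paid since it was last dropped. His proof is an induction on the number of phases. Each step relates three optimal solutions, one for the whole input, one for the first phase and one for the remaining phases, through two exchange inequalities.

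Restarts were later analysed by Komm, Kr\'alovi\v{c}, Kr\'alovi\v{c} and M\"omke \cite{KKKM13}, by M\"omke \cite[Lemma 3.1]{Mom13}, and by Pacut et al.\ \cite[Theorem 3.1]{PPRSST21}, who trace the method to Ben-David et al.\ \cite{BBKTW94}. These three analyses assume a global bound on the diameter and allow an additive constant. They observe that a restart raises the optimum of a phase by at most the diameter, and they make that optimum large enough to absorb the loss.

We start from the same observation, but keep the actual distance between the on-line and the off-line state in place of the diameter. This distance is a standard potential function (see, e.g., \cite{CKPV91}), and it cancels from one phase to the next. There is then no need for an induction, a count of the phases or a lower bound on the optimum of a phase. Section 1 proves Colussi's theorem for MTS in this way. Section 2 proves his theorem for $k$ servers, where there may be no global diameter. Both hold with half of his thresholds. The algorithm and the restart rules are his; the contribution of this note is the proof. Cited results are used only to name a value of $\alpha$ for WFA.

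\section{Restarting an algorithm while keeping it competitive.}

Let $\Alg$ be strictly $\alpha$-competitive for an MTS. Fix $\varepsilon>0$ and put
\[
 K=\frac{\alpha(\alpha+\varepsilon)}{\varepsilon},
 \qquad\text{so that}\qquad
 \frac1{\alpha+\varepsilon}+\frac1K=\frac1\alpha .
\]

Algorithm $\BAlg$ cuts $\rho$ into nonempty phases $\phi_1,\dots,\phi_m$. It runs a fresh copy of $\Alg$ on each phase, from the state in which the previous copy stopped. Let $C_i$ be its cost on $\phi_i$, let $z_i$ be its state after $\phi_i$, and let $C=\sum_i C_i$.

Fix any off-line solution for $\rho$, of finite cost $W$. Let $W_i$ be its cost on $\phi_i$ and $x_i$ its state after $\phi_i$. Both solutions start in $z_0=x_0=s_0$. Write $g_i=d(z_i,x_i)$ for $0\le i<m$, and set $g_m=0$, since no restart follows the last phase.

\begin{theorem}\label{thm:mts}
If
\begin{equation}\label{cond}
 C_i\ge K\,d(z_i,x_i)\qquad\text{for } 1\le i<m,
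\end{equation}
then $C\le(\alpha+\varepsilon)W$.
\end{theorem}

\begin{proof}
One way to process $\phi_i$ from $z_{i-1}$ is to move to $x_{i-1}$ and then copy the off-line solution. Hence $C_i/\alpha\le g_{i-1}+W_i$. Since $g_i\le C_i/K$,
\begin{equation}\label{step}
 \frac{C_i}{\alpha+\varepsilon}+g_i\;\le\;\frac{C_i}{\alpha}\;\le\;g_{i-1}+W_i .
\end{equation}
Sum over $i=1,\dots,m$ and use $g_0=g_m=0$.
\end{proof}

Suppose that all distances are at most $\Delta$. Then (\ref{cond}) holds against every off-line solution if $\BAlg$ restarts only when the current phase satisfies
\begin{equation}\label{cond1}
 C_i\ge K\Delta ,
\end{equation}
which can be tested on-line. Every such $\BAlg$ is therefore strictly $(\alpha+\varepsilon)$-competitive. This includes the algorithm of \cite{Col12}, which waits until $C_i\ge 2K\Delta$.

Suppose also that $c(r,s)\ge\delta>0$ for all $r$ and $s$. Then (\ref{cond1}) holds once the phase contains $K\Delta/\delta$ inputs. Restarting as soon as it holds keeps the history of constant length. Each input then takes time $O(1)$, provided that the time $\Alg$ spends on an input is bounded by a function of the length of its history.

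\paragraph{Colussi's first condition}
The condition from which \cite{Col12} derives its threshold has a further nonnegative term on the right of (\ref{cond}), so it implies (\ref{cond}). His induction also lets $x_i$ be chosen afresh, on an optimal solution for $\phi_i\cdots\phi_m$ from $z_{i-1}$. That reading is covered as well. Let this solution cost $V_{i-1}$, of which $U_i$ is paid on $\phi_i$, and put $V_m=0$. Then $C_i/\alpha\le U_i$, and moving from $z_i$ to $x_i$ shows that $V_i\le g_i+V_{i-1}-U_i$. The left inequality of (\ref{step}) now gives $C_i/(\alpha+\varepsilon)\le V_{i-1}-V_i$, and the sum is $C/(\alpha+\varepsilon)\le V_0=\Opt$. This is Colussi's own step without the optimum of the single phase. Nothing else in this note uses it.

\paragraph{Additive constants}
The theorem in \cite{Col12} assumes strict competitiveness, whereas the usual bounds for WFA have an additive constant. Suppose only that $\Alg$ pays at most $\alpha(\Opt+b(s))$ from initial state $s$, where $0\le b(s)<\infty$. Add $b(z_i)$ to $g_i$ for $0\le i<m$, and restart only when $C_i\ge K(\Delta+b(z_i))$. Then (\ref{step}) holds as written, and summing it gives
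\begin{equation}\label{additive}
 C\le(\alpha+\varepsilon)\bigl(\Opt+b(s_0)\bigr).
\end{equation}
The constant is thus paid only once. This applies to WFA on a finite system, with $\alpha=2|S|-1$ and with $b$ depending only on $(S,d)$.

\section{Short histories for the $k$-server problem.}

We keep the notation of Section 1, but the metric space may now be unbounded. The \emph{set of interest} of a phase consists of its requests and of the positions of the servers of $\BAlg$ at its start and at its end. For a lazy algorithm such as WFA, which moves a server only onto a request, the final positions add no new points. Let $D_i$ be any upper bound on the diameter of the set of interest of $\phi_i$. In particular, $D_i$ may be a bound for all the points seen since the beginning of $\rho$.

\begin{theorem}\label{thm:server}
Let $\Alg$ be a strictly $\alpha$-competitive $k$-server algorithm. If
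\begin{equation}\label{cond2}
 C_i\ge K(k-1)D_i\qquad\text{for } 1\le i<m,
\end{equation}
then $C\le(\alpha+\varepsilon)\Opt$.
\end{theorem}

\begin{proof}
It suffices to prove the inequality between the outer terms of (\ref{step}). For $i=m$ the earlier proof applies, so let $i<m$.

Take the same route as before, from $z_{i-1}$ through $x_{i-1}$ to $x_i$, and assign each request of $\phi_i$ to one server that covers it on this route. Stop every server at its last assigned request, or at its starting point if it has none. The shortened route still serves $\phi_i$ and ends in some configuration $y$. The omitted moves lead from $y$ to $x_i$, so
\[
 C_i/\alpha+d(y,x_i)\le g_{i-1}+W_i .
\]
Both $y$ and $z_i$ lie in the set of interest and contain the last request of $\phi_i$. Hence $d(z_i,y)\le(k-1)D_i\le C_i/K$, and so $g_i\le C_i/K+d(y,x_i)$. Therefore
\[
 \frac{C_i}{\alpha+\varepsilon}+g_i\;\le\;\frac{C_i}{\alpha}+d(y,x_i)\;\le\;g_{i-1}+W_i .\qedhere
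\]
\end{proof}

The rule of \cite{Col12} is $C_i\ge 2K(k-1)D_i$, which implies (\ref{cond2}). As noted there, a valid $D_i$ is easy to maintain on-line: fix a point of $z_{i-1}$ and take twice its largest distance to a point met in the phase.

To bound the history we also follow \cite{Col12}. When a request falls on one of its servers, $\BAlg$ stays put and neither stores the request nor passes it to $\Alg$. Deleting these requests leaves the cost of $\BAlg$ unchanged and cannot increase $\Opt$. Theorem \ref{thm:server}, applied to the remaining requests, thus gives the same guarantee. Each stored request forces a move. If every nonzero move costs at least $\delta>0$ and $D_i\le\Delta$ always, then (\ref{cond2}) holds once the phase has stored
\[
 \frac{\alpha(\alpha+\varepsilon)(k-1)\Delta}{\varepsilon\delta}
\]
requests. WFA needs only the configurations inside the set of interest. So, with these parameters fixed and with unit-cost arithmetic and distance evaluations, restarting WFA as soon as (\ref{cond2}) holds serves each request in time $O(1)$.

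It remains to name $\alpha$ for WFA. Emek, Fraigniaud, Korman and Ros\'en \cite{EFKR09} proved that it is strictly $(4k-2)$-competitive. Better values follow from \cite[Theorem 5.3]{CKZ26}, which states that WFA, started in $s_0$ on any metric space, pays at most
\[
 k\,\Opt+\cl(s_0)-\cl(x).
\]
Here $x$ is the final configuration of an optimal solution, and $\cl$ is the sum of the $\binom k2$ distances within a configuration. Moving one server a distance $t$ changes $\cl$ by at most $(k-1)t$, so $\cl(s_0)-\cl(x)\le(k-1)\Opt$. Theorem \ref{thm:server} therefore applies to WFA with $\alpha=2k-1$, the ratio quoted in \cite{Col12}.

We may instead take $\alpha=k$ and $b=\cl/k$, and add $b(z_i)$ to $g_i$ as in Section 1. The proof of Theorem \ref{thm:server} then gives (\ref{additive}) whenever $C_i\ge K\bigl((k-1)D_i+b(z_i)\bigr)$ at each restart. Since $b(z_i)\le(k-1)D_i/2$, WFA may forget its history whenever
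\[
 C_i\ge\frac{3k(k+\varepsilon)(k-1)D_i}{2\varepsilon},
\]
and it then pays at most $(k+\varepsilon)\bigl(\Opt+\cl(s_0)/k\bigr)$ in total.

\end{document}
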